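# One Integral for All: A Short Proof of Individual and Group Fairness in the Allocation of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible goods go to agents who belong to fixed groups, both individuals and groups may envy one another. Scarlett, Teh and Zick (2023) proved that, for non-negative additive valuations and weights equal to group sizes, their Iterative Weighted Round Robin (IWRR) algorithm is individually envy-free up to one good ($i$-EF1) and achieves a $\frac13$-approximation to ex-ante group weighted envy-freeness up to one good ($g$-WEF1). We give a short, self-contained proof of this theorem by integrating a single inequality. In the same model, the method shows that (i) the factor can be raised to $\frac12$; (ii) no larger constant holds for IWRR; and (iii) the two exact guarantees of Scarlett et al., for valuations common to all agents or common within groups, have proofs of a few lines.

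## 1 Introduction

A university that assigns course seats answers both to its students and to their departments. An assignment can treat every pair of students almost equally and still favour one department, because small individual advantages add up. It can also balance the departments while leaving some students with very little.

Scarlett, Teh and Zick (2023) showed that simple picking procedures control both kinds of envy. Their most general result, Theorem 3.11, allows arbitrary additive valuations, and it has by far the longest proof in their paper. That proof first determines how many consecutive turns one group can take. It then cuts the run into shifted rounds and partitions a matrix of values into regions, using different partitions according to which of two groups is larger. We ask:

> *Is there a direct reason why IWRR is fair to individuals and to groups at once?*

There is. A good that is still available at a group's turn is worth no more to a member than either the value realized at that turn or the good she took earlier in the round. Each alternative costs one copy of the group's utility, which gives the factor $\frac12$.

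### 1.1 Our Contributions

Throughout, valuations are non-negative and additive, and the weight of a group is its size.

Our main result is Theorem 3.5 in Section 3.3: IWRR is $i$-EF1 and ex-ante $g$-WEF1 up to a factor of $\frac12$, however its remaining ties are broken. This implies Theorem 3.11 of Scarlett et al. and answers their question of whether a better factor is attainable with comparable efficiency. The proof uses only the elementary Lemma 3.1. It needs no count of consecutive turns, no comparison of group sizes, and no external result. Proposition 3.6 shows that the exact worst-case factor of IWRR for an envying group of size $w$ is $w/(2w-1)$.

Sections 3.1 and 3.2 reprove the other two main results of Scarlett et al., their Theorems 3.5 and 3.9, by the same method. Section 3.3 does not depend on these sections.

### 1.2 Related Work

EF1 goes back to Lipton et al. (2004) and Budish (2011), and EFX to Caragiannis et al. (2019), where the usual round-robin argument for EF1 can also be found. Chakraborty et al. (2021) introduced WEF1 and proved that a weighted picking sequence attains it. Shorter proofs of their theorem were given by Wu, Zhang and Zhou (2023, Lemma A.2), using integrals, and by Manurangsi, Suksompong and Yokoyama (2025), using Abel summation. These results concern one valuation per weighted agent, so they do not cover groups whose members disagree.

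Our proof combines two existing ideas. Comparing step functions of weighted time is the technique of Wu et al., who attribute the continuous viewpoint to Li, Li and Wu (2022). The two bounds on a member's value for an available good appear as bounds on matrix entries in the proof of Scarlett et al. Our contribution is to add the two bounds and integrate for one agent at a time. This makes the rest of their analysis unnecessary.

Several later papers study fairness at more than one level. Wang et al. (2025) combine individual EF1 with group equitability as judged by a central allocator. Deligkas et al. (2026) study envy among agents and among the centers that represent them. Lucet et al. (2026) extend weighted round robin to hierarchies. They quote the factor $\frac13$ for two levels and show that their extension has no constant factor on deeper trees. We know of no earlier proof of the general theorem other than the original one.

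## 2 Preliminaries

We keep the notation of Scarlett et al. The agents $p_1,\dots,p_n$ are partitioned into non-empty groups $T_1,\dots,T_\ell$, with weights $w_k=|T_k|$. Agent $p_i$ has a non-negative additive valuation $v_i$ on a finite set $G$ of goods. An allocation is a partition $(A_1,\dots,A_n)$ of $G$. The bundle and the utility of group $T_k$ are

$$B_k=\bigcup_{p_i\in T_k}A_i,\qquad v_{T_k}(B_k)=\sum_{p_i\in T_k}v_i(A_i).$$

Valuations are *all-common* if all agents have the same one, and *group-common* if this holds within each group. In either case, $v_{T_k}(S)$ denotes the value of a set $S$ under the valuation shared by $T_k$.

An allocation is **$i$-EF1** if, for all $p_i,p_j$, we have $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for some $g\in A_j$. It is **$i$-EFX** if this holds for every $g\in A_j$. Under group-common valuations, it is **$g$-WEF1** if, for all $T_k,T_{k'}$, some $g\in B_{k'}$ satisfies

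$$\frac{v_{T_k}(B_k)}{w_k}\ge\frac{v_{T_k}(B_{k'}\setminus\{g\})}{w_{k'}}.$$

Section 3.3 extends this to general valuations. In all these definitions, nothing is required when the envied bundle is empty.

**Example 2.1.** Take two groups of two agents, and four goods that everyone values at $1,1,0,0$. Any allocation with one good per agent is $i$-EFX. It is $g$-WEF1 exactly when the two valuable goods go to different groups. Thus a round robin must also take care over the order in which groups move.

## 3 Approximate $i$-EF and $g$-WEF Allocations

We begin with the algorithm of Scarlett et al.

> **Algorithm 1 (IWRR).** Start with empty bundles, and repeat while goods remain:
>
> 1. Select a group $T_k$ minimizing $|B_k|/w_k$. Its *candidates* are its members with the fewest goods.
> 2. Select a candidate $p_i$ and an available good $g$ that together maximize $v_i(g)$. Give $g$ to $p_i$.
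>
> Remaining ties are broken arbitrarily.

The algorithm makes $|G|$ picks and runs in polynomial time. Note that whoever picks receives one of her favourite available goods.

For the analysis, add infinitely many dummy goods, worth zero to everyone, and continue the given run forever. The original picks remain legal, no bundle changes in value, and every group picks infinitely often. The first good in a bundle is a dummy only if the true bundle is empty, so we may always use it as the removed good.

Number each group's picks from $0$, and give pick $q$ of $T_k$ the **time** $q/w_k$. For an integer $r\ge0$, **round** $r$ consists of all picks with time in $[r,r+1)$.

**Lemma 3.1.** *For any additive valuations, IWRR has the following properties.*

*(a) Of two picks with different times, the one with the smaller time is made first.*

*(b) Every agent picks once per round. The candidates at a group's pick are its members who have not yet picked in that round.*

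*(c) The allocation is $i$-EF1.*

*Proof.* (a) Suppose $q/w_k<q'/w_{k'}$. When $T_{k'}$ is selected for its pick $q'$, step 1 gives $|B_k|/w_k\ge q'/w_{k'}>q/w_k$. So $T_k$ has already made its pick $q$.

(b) Group $T_k$ has $w_k$ picks per round, and each goes to a member with the fewest goods. The claim follows by induction on the round.

(c) By (a) and (b), $p_i$ picks in round $r$ before $p_j$ picks in round $r+1$, so she values her own good at least as much as that good of $p_j$. Sum over $r\ge0$. Only the first good of $p_j$ is left out. ∎

We will integrate step functions using the identity

$$\int_0^\infty c_{\lfloor wx\rfloor}\,dx=\frac1w\sum_{q\ge0}c_q, \tag{1}$$

valid for every $w>0$ and every sequence $(c_q)$ with finitely many non-zero terms.

### 3.1 All-Common Valuations

For a common valuation $v$, Scarlett et al. use a two-stage algorithm.

> **Algorithm 2 (SM-IWRR).**
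>
> 1. Start with $n$ empty bundles. Add the goods in non-increasing order of value, each to a currently least valuable bundle.
> 2. Treat each bundle as one good, worth its value minus that of the least valuable bundle. Distribute these $n$ goods by IWRR.

**Theorem 3.2 (Scarlett et al.).** *For all-common additive valuations, SM-IWRR is $i$-EFX and $g$-WEF1.*

*Proof.* The first claim has a standard proof (see also Barman et al., 2018). The last good added to a bundle is its least valuable one, and just before that addition the bundle had minimum value. Since bundles only grow, the result is $i$-EFX, whoever receives which bundle.

Stage 2 consists of round $0$, so each agent receives one bundle, and bundles are taken in non-increasing order of value. List those of $T_k$ as $C_0,\dots,C_{w_k-1}$ and those of $T_{k'}$ as $H_0,\dots,H_{w_{k'}-1}$, in picking order. If $H_0$ is empty, then $v(B_{k'})=0$ and we are done. Otherwise choose $g\in H_0$ and put $H_{w_{k'}}=H_0\setminus\{g\}$. For $0\le x<1$,

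$$v\bigl(H_{\lfloor w_{k'}x\rfloor+1}\bigr)\le v\bigl(C_{\lfloor w_kx\rfloor}\bigr).$$

If the index on the left is $w_{k'}$, this is $i$-EFX. Otherwise it follows from Lemma 3.1(a), since the left bundle has time greater than $x$ and the right one has time at most $x$. Integrating over $[0,1)$ gives $v(B_{k'}\setminus\{g\})/w_{k'}\le v(B_k)/w_k$. ∎

### 3.2 Group-Common Valuations

When each group has one valuation, the argument of Wu et al. applies directly.

**Theorem 3.3 (Scarlett et al.).** *For group-common additive valuations, IWRR is $i$-EF1 and $g$-WEF1.*

*Proof.* Lemma 3.1(c) gives $i$-EF1. Let $e_0,e_1,\dots$ and $h_0,h_1,\dots$ be the successive goods of $T_k$ and $T_{k'}$. For $x\ge0$, Lemma 3.1(a) shows that $T_k$ takes $e_{\lfloor w_kx\rfloor}$ while $h_{\lfloor w_{k'}x\rfloor+1}$ is available. Hence

$$v_{T_k}\bigl(h_{\lfloor w_{k'}x\rfloor+1}\bigr)\le v_{T_k}\bigl(e_{\lfloor w_kx\rfloor}\bigr).$$

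Integrating by (1) gives $g$-WEF1, with $h_0$ as the removed good. ∎

### 3.3 General Valuations

When its members disagree, a group evaluates another group's goods by the average valuation

$$\overline v_{T_k}(S)=\frac1{w_k}\sum_{p_i\in T_k}v_i(S).$$

This is its expected utility if each good of $S$ goes to a uniformly random member.

**Definition 3.4 (Scarlett et al.).** An allocation is *ex-ante $g$-WEF1 up to a factor of $\alpha$* if, for all groups $T_k,T_{k'}$ with $B_{k'}\neq\emptyset$, some $g\in B_{k'}$ satisfies

$$\frac{v_{T_k}(B_k)}{w_k}\ge\alpha\cdot\frac{\overline v_{T_k}(B_{k'}\setminus\{g\})}{w_{k'}}. \tag{2}$$

We can now prove the main result.

**Theorem 3.5.** *For general additive valuations, IWRR is $i$-EF1 and ex-ante $g$-WEF1 up to a factor of $\frac12$, and hence also up to a factor of $\frac13$.*

*Proof.* Lemma 3.1(c) gives $i$-EF1. Fix groups $T_k,T_{k'}$ and an agent $p_i\in T_k$. Let $h_0,h_1,\dots$ be the successive goods of $T_{k'}$. Let $a_q$ be the value of pick $q$ of $T_k$ to the member who makes it, and let $b_r$ be the value to $p_i$ of her own pick in round $r$. We claim that, for every real $x\ge0$,

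$$v_i\bigl(h_{\lfloor w_{k'}x\rfloor+1}\bigr)\le a_{\lfloor w_kx\rfloor}+b_{\lfloor x\rfloor}. \tag{3}$$

Write $h$ for the good on the left, and put $q=\lfloor w_kx\rfloor$. Pick $q$ of $T_k$ has time in $[\lfloor x\rfloor,x]$, while $h$ has time greater than $x$. So pick $q$ lies in round $\lfloor x\rfloor$, and by Lemma 3.1(a), $h$ is still available when it is made. If $p_i$ is a candidate for this pick, step 2 gives $v_i(h)\le a_q$. If not, then by Lemma 3.1(b) she picked earlier in the round, when $h$ was available, so $v_i(h)\le b_{\lfloor x\rfloor}$. As both terms are non-negative, (3) follows.

Integrating (3) by (1) gives

$$\frac{v_i(B_{k'}\setminus\{h_0\})}{w_{k'}}\le\frac{v_{T_k}(B_k)}{w_k}+v_i(A_i). \tag{4}$$

Now average over $p_i\in T_k$. The left side becomes $\overline v_{T_k}(B_{k'}\setminus\{h_0\})/w_{k'}$, and the right side becomes $2\,v_{T_k}(B_k)/w_k$. ∎

The same argument determines the exact worst case for every size of the envying group.

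**Proposition 3.6.** *For general additive valuations, IWRR satisfies (2) with $\alpha=w_k/(2w_k-1)$. For every value of $w_k$ and every larger $\alpha$, there is an instance on which it violates (2), however ties are broken. In particular, $\frac12$ is the best constant for IWRR.*

*Proof.* If $p_i$ herself makes pick $q$ in the proof above, then $v_i(h)\le b_{\lfloor x\rfloor}$. So (3) remains true when we replace $a_q$ by $0$ for all of her own picks. This subtracts $v_i(A_i)/w_k$ from the right side of (4), and averaging then gives $2-1/w_k$ in place of $2$.

For tightness, fix integers $w\ge1$ and $L\ge2$. Let $T_1=\{p_1,\dots,p_w\}$, and let $T_2$ have $Lw$ members. The goods are $e_1,\dots,e_w$ and $h_0,\dots,h_{Lw-1}$. All values not listed below are zero.

- Agent $p_1$ values $e_1$ at $1+1/L$, and every $h_q$ at $1$.
- For $2\le j\le w$, agent $p_j$ values $e_j$ at $1/L$, and each of $h_0,\dots,h_{L-1}$ at $1$.
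- Every member of $T_2$ values $h_q$ at $Lw-q$.

The real goods last for exactly one round. As long as $T_1$ takes none of the $h_q$, group $T_2$ takes them in order. The first pick of $T_1$ gives $e_1$ to $p_1$. Its later picks have time at least $1/w$, so they come after $h_0,\dots,h_{L-1}$ are gone, and each $p_j$ takes $e_j$. Thus $B_2$ consists of all the $h_q$, and $v_{T_1}(B_1)=1+w/L$. For every $g\in B_2$,

$$\overline v_{T_1}(B_2\setminus\{g\})\ge\frac{Lw+(w-1)L}{w}-1=L\Bigl(2-\frac1w\Bigr)-1.$$

Therefore (2) forces

$$\alpha\le\frac{L+w}{L(2-1/w)-1},$$

and the right side tends to $w/(2w-1)$ as $L\to\infty$. ∎

## 4 Conclusions and Future Work

For additive valuations and weights equal to group sizes, each of the three group guarantees of Scarlett et al. follows by comparing two groups at a common time and integrating. Disagreement within a group adds one term to the comparison, namely the member's own pick in the current round. That term lowers the factor from $1$ to $\frac12$, and IWRR cannot avoid the loss.

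Proposition 3.6 concerns IWRR only. We leave open whether another algorithm can always achieve $i$-EF1 together with a factor above $\frac12$, or even with exact ex-ante $g$-WEF1.
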